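\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{property}{Property}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\EVR}{\ensuremath{EVR_L}}
\newcommand{\var}{\mathit{var}}
\newcommand{\home}{\mathit{home}}
\newcommand{\sz}[1]{\|#1\|}
\newcommand{\case}[1]{\smallskip\noindent\underline{#1}}

\title{On Redundancy Elimination Tolerance:\\
Function Symbols, and a Converse for Positional Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reduced SLD resolution (RSLD) deletes redundant atoms from resolvents.
Ferrucci, Pacini and Sessa proved that, under a stack-queue scheduling rule,
this preserves termination and, for function free programs, completeness of
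the equality loop check \EVR. We strengthen their theorem in two directions.
First, we admit function symbols. For every stack-queue rule and every program,
if \EVR{} is complete for the SLD derivations of all goals, then it is complete
for their RSLD derivations. For a single goal the implication can fail, even
with the leftmost rule. It holds when the clauses that queue nothing and are
reachable from a recursion among such clauses are function free; all other
clauses and the goal are unrestricted. Second, we prove a converse for
positional policies, which place the body of a clause according to the length
of the current goal. A set of such policies, containing one for bodies of at
least two atoms, preserves termination in all programs scheduled with it if and
only if all its policies are stack-queue. It also preserves \EVR{} completeness
for every program and every single goal if and only if, in addition, each
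policy queues at least one atom.
\end{abstract}

\section{Introduction}

A loop check stops a top-down computation when it recognises a repetition.
Bol, Apt and Klop \cite{BAK} analysed such mechanisms systematically. One of
their checks is \EVR, which prunes a derivation when a resultant recurs up to
renaming. It loses no answers, but it is complete, in the sense of pruning every
infinite derivation, only for particular programs and selection rules.

A common obstacle to completeness is the accumulation of atoms that add nothing
to the meaning of a resolvent. Joyner \cite{J} removed such atoms from
first-order clauses by condensing. Ferrucci, Pacini and Sessa \cite{FPS95}
adapted this idea to logic programs. They obtained Reduced SLD resolution
(RSLD), under which \EVR{} becomes complete for further classes of programs.

Deleting atoms can also change the order in which the remaining ones are
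selected, and termination is sensitive to that order (see \cite{PRS} for a
survey). In \cite{FPS} the same authors showed that both termination and
completeness of \EVR{} may be lost. They called a rule \emph{tolerant} when
neither loss occurs. Their positive results concern \emph{stack-queue} rules,
which put a fixed prefix of each clause body in front of the goal and the rest
behind it. These rules preserve termination for all programs, and they preserve
\EVR{} completeness for function free programs. To our knowledge these are
still the strongest results on the subject. They leave two questions: whether
function symbols can be admitted, and whether the stack-queue form is necessary.

The proof in \cite{FPS} bounds the number of atoms in a reduced resolvent.
With function symbols one must also bound the terms, and
Section~\ref{s:prelim} shows that this is sometimes impossible: under the
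leftmost rule, a goal may have finitely many SLD resultants up to renaming and
yet have an infinite RSLD derivation with no repetition. The cause is that
reduction lets an atom be resolved ahead of its turn. In Section~\ref{s:shadow}
we associate with each infinite RSLD derivation an SLD derivation, its
\emph{shadow}, in which this effect can be measured. The idea of repeating
derivation steps on redundant atoms comes from the duplication theorem of
\cite[Theorem~5.3 and Lemma~6.1]{FPS}. What we add is a comparison of the
computed substitutions and a bound on the delay between the two derivations.

In Section~\ref{s:tol} we deduce that every stack-queue rule preserves the
completeness of \EVR{} for a program, that is, for all its goals together,
with no restriction on function symbols (Theorem~\ref{t:class}). For a single
goal it suffices to exclude function symbols from certain clauses that queue
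nothing (Theorem~\ref{t:goal}). This contains the loop check theorem of
\cite{FPS}, and it imposes no restriction if every non-unit clause queues an
atom.

Section~\ref{s:pos} treats necessity. It is shown in \cite{FPS} that stack-queue
rules are exactly the specialisation independent ones, but failure of tolerance
outside this class is established there only by examples. We consider
\emph{positional} policies, where the places given to new atoms may depend in
any way on the length of the goal. Like the skeleton rules of \cite{GLM}, they
ignore instantiation. We prove that any policy which is not stack-queue,
together with any policy for bodies of at least two atoms (possibly the same
one), loses termination on some propositional program
(Theorem~\ref{t:converse}). This yields an exact characterisation for sets of
positional policies (Theorem~\ref{t:char}). The converse does not cover rules
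that inspect the atoms of the goal.

\section{Goal reduction, stack-queue rules and \EVR{} completeness}
\label{s:prelim}

For the basic theory of logic programming we refer to \cite{A}. A program is a
finite set of definite clauses, and a goal is a finite list of atoms. We write
$F|G$ for concatenation, $\#G$ for the length of $G$, and $a^n$ for a list of $n$
copies of $a$. Function free expressions may contain constants. The mgu's used
in derivation steps are idempotent and relevant.

The \emph{size} $\sz{E}$ of an expression is its number of symbol occurrences.
Instantiation never decreases size. Over a finite signature there are only
finitely many expressions of bounded size, up to renaming.

\subsection{Reduced derivations}

We use the model of \cite{FPS}. Its priority values serve only to order atoms,
so we state it in terms of lists. A derivation step always selects the first
atom. From a goal $a|K$ and a renamed clause $h\leftarrow B$ it produces
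$L\theta$, where $\theta$ is an mgu of $a$ and $h$, and $L$ is an interleaving
of $K$ and $B$ that respects the order of each. The atoms of $K$ are the
\emph{old} atoms. A \emph{scheduling rule} chooses the interleaving.

\begin{definition}[stack-queue rule]
A rule is \emph{stack-queue} if the body of each clause has a fixed
decomposition $B=B^s|B^q$ such that always $L=B^s|K|B^q$. The atoms of $B^s$ are
\emph{stacked} and those of $B^q$ are \emph{queued}. A clause, or a step using
it, is \emph{stacked} if $B^q$ is empty and \emph{queueing} otherwise. In
particular, facts are stacked.
\end{definition}

The next definition is a restatement of \cite[Definition~6.1]{FPS}.

\begin{definition}[reduction]
Let $X$ be a set of variables. Partition the atom occurrences of a goal $G$
into \emph{groups}, and choose a \emph{leader} in each group. Suppose that a
substitution $\tau$ maps every atom to its leader, and fixes $X$ and all
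variables of the leaders. Let $N$ list the leaders in the order in which their
groups first appear in $G$. Then $G$ \emph{reduces} to $N$ up to $X$, written
$G\gg^{\tau}N$.
\end{definition}

Thus a leader advances to the first position of its group. We always restrict
$\tau$ to $\var(G)$. The trivial reduction, in which all groups are singletons,
is allowed.

\begin{definition}[RSLD derivation]
An \emph{RSLD derivation} is a finite or infinite sequence
\[
G_0\gg^{\tau_0}N_0\xrightarrow{c_0,\theta_0}
G_1\gg^{\tau_1}N_1\xrightarrow{c_1,\theta_1}\cdots
\]
of reductions and derivation steps. Here $c_t$ is a variant of a program clause
sharing no variable with $G_0,c_0,\dots,c_{t-1}$, and $G_t$ is reduced up to
$\var(G_0\theta_{[0,t)})$, where $\theta_{[i,j)}=\theta_i\cdots\theta_{j-1}$.
The goals $N_t$ are the \emph{reduced resolvents}, the pairs
$[N_t,G_0\theta_{[0,t)}]$ are the \emph{resultants}, and $\sup_t\#N_t$ is the
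\emph{width}. The derivation is an \emph{SLD derivation} if all its reductions
are trivial.
\end{definition}

Let $E$ be an expression whose variables occur in $G_0,c_0,\dots,c_{i-1}$. By
relevance and standardisation apart, each variable of $E$ either occurs in $N_i$
or is fixed by $\theta_{[i,j)}$. So, if $N_i$ is not empty,
\begin{equation}\label{e:size}
\sz{E\theta_{[i,j)}}\le\sz{E}\cdot\sz{N_i\theta_{[i,j)}}.
\end{equation}

The \emph{equation} of a step equates the head of its renamed clause with the
selected atom, as that atom was originally written in $G_0$ or in an earlier
renamed clause. We use the standard fact that a system of equations can be
unified one equation at a time \cite{A}, in the following form.

\begin{property}\label{p:mgu}
A prescribed finite sequence of SLD steps, with clauses standardised apart, can
be performed if and only if its equations have a common unifier. In an SLD or
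RSLD derivation, $\theta_{[0,t)}$ is an mgu of the equations of the first $t$
steps.
\end{property}

The second assertion applies to RSLD because reduction does not instantiate the
atoms that survive it.

\subsection{Loop check completeness}

The check \EVR{} \emph{prunes} a derivation if two of its resultants, at different
indices, are variants. Fix a program and a rule. We call \EVR{}
\emph{SLD-complete for a goal} if it prunes every infinite SLD derivation of that
goal, and \emph{SLD-complete for the program} if it is SLD-complete for every
goal. \emph{RSLD-completeness} is defined in the same way.

Theorems 6.1 and 6.2 of \cite{FPS} state the following for a stack-queue rule.
If all SLD derivations of a goal are finite, so are all its RSLD derivations.
If the program is function free and \EVR{} is SLD-complete for a goal, then it
is RSLD-complete for that goal. In the second statement, the hypothesis on the
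program cannot simply be deleted.

\begin{example}\label{x:stack}
Let $m\ge1$, and let all clauses of the following program be stacked:
\[
e\leftarrow,\qquad s\leftarrow e^{m-1}|p(x,y),\qquad
p(f(x),y)\leftarrow e^{m-1}|p(x,y).
\]
Take the goal $s|p(z,z)$. Every later SLD resolvent is a variant of
$e^i|p(x,y)|p(z,z)$ with $i<m$, and $z$ is never bound. Hence \EVR{} is
SLD-complete for this goal.

After the first step, however, the reduction by $\{x/z,y/z\}$ deletes $p(x,y)$.
Delete repeated copies of $e$ as well. The reduced resolvents are then
$p(z_n,f^n(z_n))$ for $n=0,1,\dots$, each preceded by $e|p(z_n,f^n(z_n))$ if
$m>1$. No two are variants, so this infinite derivation is not pruned.
\hfill$\square$
\end{example}

We shall need two elementary properties, whose proofs are in the Appendix. The
first refines \cite[Lemma~6.2]{FPS} and rests on the same use of K\"onig's lemma.

\begin{property}\label{p:finite}
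Fix a program, a stack-queue rule, a goal $G$ and $l\le\infty$. Suppose that
\EVR{} prunes all infinite SLD derivations of $G$ of width at most $l$. Then the
finite SLD derivations of $G$ of width at most $l$ have, altogether, finitely
many resultants up to renaming.
\end{property}

\begin{property}\label{p:flat}
An infinite SLD derivation of finite width is pruned by \EVR{} if all but
finitely many of its steps use function free clauses. The initial goal may
contain function symbols.
\end{property}

\section{Shadow derivations}\label{s:shadow}

One might hope that each atom of a reduced resolvent is at least as general as
some atom of an SLD resolvent. This fails even when all body atoms are queued.

\begin{example}
Take the goal $s$ and the clauses $s\leftarrow p(x)|q(z)|p(z)$,
$\ p(f(y))\leftarrow$ and $q(y)\leftarrow$. In the SLD derivation the argument
of $q$ is always a variable. Reduction by $\{x/z\}$ gives $p(z)|q(z)$, whose
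resolvent is $q(f(y))$.\hfill$\square$
\end{example}

We must therefore follow the instantiation of an atom even after it has left
the SLD resolvent. Throughout this section, fix a stack-queue rule and an
infinite RSLD derivation $D$, with the notation above. \emph{We do not use the
requirement that reductions fix $\var(G_0\theta_{[0,t)})$.} Consequently the
constructions also apply to a suffix of $D$, regarded as a derivation of some
$N_t$.

\subsection{Labels and the unfolding forest}

A \emph{token} is an atom occurrence in $G_0$ or in the body of some $c_t$. Let
$A_u$ be the atom written at token $u$, and let $H_t$ be the head of $c_t$. We
regard $G_t$ and $N_t$ as lists of tokens, in which $u$ stands for
$A_u\theta_{[0,t)}$. Let $v_t$ be the token selected at step $t$.

Follow a token through $D$, passing at each reduction to the leader of its
group. If the token being followed is selected at step $t$, the original token
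receives the \emph{label} $t$. If this never happens, it receives the label
$\infty$. Thus $v_t$ has label $t$, and all members of a group have the same
label. Tokens of $N_t$ have labels at least $t$, and body tokens of $c_t$ have
labels greater than $t$.

\begin{definition}[unfolding forest]
The \emph{forest} of $D$ has one root for each token of $G_0$. Each node carries
a token and has the label of that token. A node with finite label $t$ has one
child for each body token of $c_t$, in order; the child is stacked or queued as
that token is. Nodes labelled $\infty$ have no children. The \emph{level} of a
node is the number of queued nodes on the path from its root to it, itself
included.

The \emph{home} of a token of $G_0$ is its root. The home of a body token of
$c_t$ is the corresponding child of $\home(v_t)$.
\end{definition}

Labels increase strictly along paths, and the forest is finitely branching.
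Hence only finitely many nodes have a label below any given integer.

\subsection{Traversal and lifting}

Let $W_0$ be the list of roots. Obtain $W_{j+1}$ from $W_j$ by \emph{selecting}
the first node: remove it, put its stacked children at the front, and put its
queued children at the end.

\begin{lemma}[traversal]\label{l:trav}
No $W_j$ is empty, and every selected node has a finite label. Every natural
number is the label of a selected node, and the first selections of the labels
occur in the order $0,1,2,\dots$ Moreover, $\sup_t\#N_t\le\sup_j\#W_j$.
\end{lemma}

\begin{proof}
We mark the nodes of each $W_j$ as \emph{principal} or \emph{ghost}. If $t$
principal nodes have been selected so far, the following will hold.
\begin{enumerate}
\item[i)] These nodes had labels $0,\dots,t-1$, in this order, and no other label
has been selected. The principal nodes of $W_j$ have, in order, the labels of
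the tokens of $N_t$.
\item[ii)] The label of each ghost of $W_j$ has been selected already, or is the
label of an earlier node of $W_j$.
\end{enumerate}

Suppose that the principal nodes match the labels of $G_t$, position by
position. To \emph{imitate} the reduction $G_t\gg N_t$, keep the node of the first
member of each group principal, and make the nodes of the other members ghosts.
Labels are constant on groups, so the principal nodes now match $N_t$, and the
new ghosts satisfy ii). Initially, mark all roots principal and imitate
$G_0\gg N_0$.

Let $x$ be the first node of $W_j$. Its selection preserves ii) for the ghosts
already present.

\case{First case} ($x$ is principal). Its label is $t$. Mark its children
principal. Since the rule is stack-queue, the principal nodes now match
$G_{t+1}$. Imitate $G_{t+1}\gg N_{t+1}$.

\case{Second case} ($x$ is a ghost). By ii), a node $x'$ with the same label was
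selected earlier. Mark the children of $x$ as ghosts. Since their labels are
equal, $x$ is not a descendant of $x'$. After the selection of $x'$, only its
descendants are selected as long as one of its stacked children is waiting.
Hence all stacked children of $x'$ have been selected. Each queued child of $x'$
has been selected or is still in the list, ahead of the queued children of $x$.
So all children of $x$ satisfy ii), and i) is unaffected.

\smallskip
The lists are nonempty because every $N_t$ is. The second case cannot occur
forever with $t$ fixed, because only finitely many nodes have labels below $t$.
All assertions now follow from i).
\end{proof}

We next turn the traversal into an SLD derivation. To each node $x$ with finite
label $t$, attach a variant $c_x$ of $c_t$. Take $c_x=c_t$ if $x=\home(v_t)$, and
use fresh variables at all other nodes. (After renaming, we may assume that $D$
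leaves infinitely many variables unused.) Let $B_x$ be the atom corresponding to
$x$ in $G_0$, or in the clause attached to its parent. Then $B_{\home(u)}=A_u$
for every token $u$.

\begin{lemma}[shadow lemma]\label{l:shadow}
There is an infinite SLD derivation $D'$ of $G_0$ via the given rule, with mgu's
$\theta'_j$, whose $j$th resolvent lists the atoms $B_x\theta'_{[0,j)}$ for $x$ in
$W_j$, and which applies $c_x$ when $x$ is selected. If the homes of
$v_0,\dots,v_{t-1}$ are selected in its first $j$ steps, then $\theta'_{[0,j)}$ is
an instance of $\theta_{[0,t)}$.
\end{lemma}

\begin{proof}
Put $\sigma_t=\tau_0\theta_0\cdots\tau_{t-1}\theta_{t-1}$. For each token $u$ of
$G_t$ we have $A_u\sigma_t=A_u\theta_{[0,t)}$. This follows by induction, since
$\tau_t$ fixes the atoms of $N_t$ and $\sigma_t\tau_t$ fixes the variables of
$c_t$. Consequently $\sigma_t\tau_t$ unifies $A_u$ with $A_{u'}$ whenever $u'$ is
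the leader of $u$ in $G_t$, and $\sigma_{t+1}$ unifies $A_{v_t}$ with $H_t$. These
equalities persist under further substitution. By the definition of labels,
\begin{equation}\label{e:unif}
A_u\sigma_T=H_t\sigma_T\qquad\text{whenever $u$ has label $t<T$.}
\end{equation}

Take a finite initial part of the traversal, and choose $T$ above all labels
selected in it. Define a substitution that acts on $G_0$ as $\sigma_T$, and acts
on each clause $c_x$ used in this part by renaming it back to the corresponding
$c_t$ and then applying $\sigma_T$. The sets of variables concerned are
disjoint, so this is well defined. By \eqref{e:unif} it unifies each selected
$B_x$ with the head of $c_x$. By Property~\ref{p:mgu}, $D'$ can therefore be
constructed step by step.

Finally, the equation of $D'$ at $\home(v_s)$ is $A_{v_s}=H_s$, which is the
equation of step $s$ of $D$. Under the stated hypothesis, $\theta'_{[0,j)}$ thus
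unifies a system of which $\theta_{[0,t)}$ is an mgu.
\end{proof}

We call $D'$ the \emph{shadow} of $D$. Its existence gives another proof of the
termination theorem of \cite{FPS}.

\subsection{Shadows of finite width}

A shadow of finite width behaves in one of two ways. If it has infinitely many
queueing steps, it can fall behind $D$ by only a bounded number of levels. Let
$\mu(t)$ be the least level of a node with label $t$.

\begin{lemma}[bounded delay]\label{l:delay}
Suppose that the shadow has width at most $l<\infty$ and has infinitely many
queueing steps. Then:
\begin{enumerate}
\item[a)] all nodes are selected, in nondecreasing order of level, and each level
is finite and nonempty;
\item[b)] at most $l$ queueing steps occur at each level;
\item[c)] $\mu$ is nondecreasing, and every node with label $t$ has level at most
$\mu(t)+l$.
\end{enumerate}
\end{lemma}

\begin{proof}
If a node stayed in the list forever, all nodes queued later would stay behind
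it, contradicting the bound on width. By induction on depth, every node is
selected. Each $W_j$ consists of nodes of some level $r$ followed by nodes of
level $r+1$, so the selected levels do not decrease. No queued child of a node of
level $r$ is selected before all nodes of level $r$ have been selected. This
gives b). As there are infinitely many queueing steps, the levels are
unbounded, and a) follows.

By a), $\mu(t)$ is the level of the first selected node with label $t$. So $\mu$
is nondecreasing by Lemma~\ref{l:trav}.

Let $\Lambda(t)$ be the set of levels at which label $t$ occurs. We show by
induction that it is an interval of integers. It is the union of the following
sets:
\begin{itemize}
\item $\{0\}$, if a root has label $t$;
\item $\Lambda(s)$, whenever a stacked body token of $c_s$ has label $t$;
\item $\Lambda(s)+1$, whenever a queued body token of $c_s$ has label $t$.
\end{itemize}
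Here $s<t$, so $\mu(s)\le\mu(t)$. Each of these sets is therefore an interval
beginning at $\mu(t)$ or at $\mu(t)+1$, and at least one begins at $\mu(t)$.
Their union is an interval.

Now let $x$ have label $t$ and level $r+d$, where $r=\mu(t)$. For $0\le i<d$, the
path to $x$ contains a node of level $r+i$ followed by one of its queued
children. Let $t_i$ be the label of that node. The labels $t_i$ are distinct and
less than $t$, and each $c_{t_i}$ is queueing. Since
$\mu(t_i)\le r\le r+i$ and $r+i\in\Lambda(t_i)$, we have $r\in\Lambda(t_i)$.
Hence at least $d$ queueing steps occur at level $r$, and $d\le l$ by b).
\end{proof}

If there are only finitely many queueing steps, some homes may never be
selected, as happens in Example~\ref{x:stack}. We then start the comparison
again from a later resolvent.

\begin{lemma}[restart]\label{l:restart}
Suppose that the shadow has finite width and finitely many queueing steps. Then
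there are an index $t_0$ and an infinite SLD derivation $E'$ of $N_{t_0}$, of finite
width and using only stacked clauses, with the following property. For
infinitely many $t\ge t_0$, some resultant of $E'$ is an instance of
$[N_t,N_{t_0}\theta_{[t_0,t)}]$.
\end{lemma}

\begin{proof}
Let $w$ be the least length taken by infinitely many $W_j$. Choose $j_0$ with
$\#W_{j_0}=w$ such that from then on there is no queueing step and no shorter
list. For $j\ge j_0$ we have $W_j=U_j|Z$, where $U_j$ is nonempty and $Z$ is a
fixed list of $w-1$ nodes. Call $j$ a \emph{return} if $\#U_j=1$. There are
infinitely many returns.

Use the marking from the proof of Lemma~\ref{l:trav}. A ghost never becomes
principal. Moving $j_0$ to a later return, we may thus assume that no node of $Z$
changes its mark after $j_0$. At a return $j$, every node selected after the
single node of $U_j$ descends from it. That node is principal, because children
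of ghosts are ghosts and infinitely many principal nodes are selected. Let $t_0$
be its label at $j_0$. As a list of tokens, $N_{t_0}=v_{t_0}|Y$, where $Y$
corresponds to the principal nodes of $Z$.

In every later reduction the tokens of $Y$ form singleton groups. Indeed,
inductively $Y$ is a suffix of the goal being reduced and corresponds to the
principal nodes of $Z$. A larger group meeting $Y$ would have its last member in
$Y$, and the node of this member would become a ghost. So $Y$ remains a suffix of
every $N_t$ with $t\ge t_0$, and its tokens are never selected. All other tokens
of these goals derive from $v_{t_0}$. At a return whose node has label $t$, we
have $N_t=v_t|Y$ as a list of tokens.

Let $E$ be the suffix of $D$ starting from $N_{t_0}$, with its numbering of steps
retained, and let $E'$ be the shadow of $E$. Tokens have the same labels in $E$ as
in $D$. By induction, the lists of $E'$ have the form $U'_j|Z'$ for $j\ge j_0$,
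where $U'_j$ has the same labels as $U_j$ and $Z'$ lists the roots for $Y$. Thus
$E'$ has finite width and uses only stacked clauses.

Let $j$ be a return, let $x$ be the node of $U'_j$, and let $t$ be its label. In the
forest of $E$, the homes of all $v_s$ with $s\ge t_0$ lie in the first tree. A node
of that tree which has not yet been selected is either $x$ or a descendant of
$x$, and in the latter case its label exceeds $t$. Therefore the homes of
$v_{t_0},\dots,v_{t-1}$ have been selected, and $x=\home(v_t)$. So $U'_j|Z'$ lists
exactly the homes of the tokens of $N_t$. By Lemma~\ref{l:shadow}, applied to
$E$, the current resultant of $E'$ is an instance of
$[N_t,N_{t_0}\theta_{[t_0,t)}]$. Distinct returns give distinct labels $t$.
\end{proof}

\section{Redundancy elimination tolerance with function symbols}\label{s:tol}

Fix a program and a stack-queue rule. We show that any loss of completeness can
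be traced to a derivation of the kind seen in Example~\ref{x:stack}, where
stacked clauses build larger and larger terms in a goal of bounded length.

\begin{definition}[tame goal]
A goal is \emph{tame} if \EVR{} prunes each of its infinite SLD derivations that
has finite width and uses only stacked clauses.
\end{definition}

\begin{lemma}[transfer lemma]\label{l:transfer}
Suppose that \EVR{} is SLD-complete for $G_0$, and that all reduced resolvents of
all RSLD derivations of $G_0$ are tame. Then \EVR{} is RSLD-complete for $G_0$.
\end{lemma}

\begin{proof}
By Property~\ref{p:finite}, $G_0$ has finitely many SLD resultants up to renaming.
Let $M$ bound their sizes, and let $l$ bound the lengths of the SLD resolvents.
Let $D$ be an infinite RSLD derivation of $G_0$, with shadow $D'$. Both have width
at most $l$, by Lemma~\ref{l:trav}. It suffices to bound the sizes of the
resultants of $D$ at infinitely many indices, since two of them must then be
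variants.

\case{First case} ($D'$ has finitely many queueing steps). Take $t_0$ and $E'$ from
Lemma~\ref{l:restart}. The goal $N_{t_0}$ is tame. Apply
Property~\ref{p:finite} to the program consisting of the stacked clauses, with
the width of $E'$ as the bound. It gives a bound $K$ on the sizes of the
resultants of $E'$. For infinitely many $t$, both $\sz{N_t}$ and
$\sz{N_{t_0}\theta_{[t_0,t)}}$ are then at most $K$. For these $t$,
inequality \eqref{e:size} gives
$\sz{G_0\theta_{[0,t)}}\le K\sz{G_0\theta_{[0,t_0)}}$, as required.

\case{Second case} ($D'$ has infinitely many queueing steps). Call a finite SLD
derivation a \emph{piece} if it is a single queueing step or uses only stacked
clauses. Up to renaming, $G_0$ has finitely many SLD resolvents $R$. Each is tame,
because SLD derivations are RSLD derivations. The SLD derivations of $R$ have
width at most $l$, since up to renaming they continue derivations of $G_0$.
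Property~\ref{p:finite} therefore gives a single constant $K\ge1$ such that
\begin{equation}\label{e:piece}
\sz{R\eta}\le K
\end{equation}
for every such $R$ and every substitution $\eta$ computed by a piece starting
from $R$.

Fix $t$ and put $r=\mu(t)$. Let $i_0$ and $i_1$ be the first indices at which $D'$
selects a node of level $r$ and of level $r+l+1$, respectively. By
Lemma~\ref{l:delay}, the homes of $v_0,\dots,v_{t-1}$ have level at most $r+l$, so
they are selected before $i_1$. By Lemma~\ref{l:shadow},
\begin{equation}\label{e:inst}
\theta'_{[0,i_1)}\text{ is an instance of }\theta_{[0,t)}.
\end{equation}
In particular, $\sz{G_0\theta_{[0,t)}}\le M$.

Let $u$ be a token of $N_t$. Its home is a root or a child of some $\home(v_s)$
with $s<t$, so it has entered the list by index $i_1$. Its label is at least $t$,
so its level is at least $r$, and it is not selected before $i_0$. Hence
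$\home(u)$ occurs in some $W_i$ with $i_0\le i\le i_1$, and
$\sz{A_u\theta'_{[0,i)}}\le M$.

Between $i$ and $i_1$ there are at most $q=l(l+1)$ queueing steps, by
Lemma~\ref{l:delay}. This part of $D'$ thus splits into at most $2q+1$ pieces.
Applying \eqref{e:size} and \eqref{e:piece} to each piece, and using
\eqref{e:inst}, we obtain
\[
\sz{A_u\theta_{[0,t)}}\le\sz{A_u\theta'_{[0,i_1)}}\le MK^{2q+1}.
\]
Since $\#N_t\le l$, the size of the $t$th resultant is bounded independently of
$t$.
\end{proof}

The first consequence makes no syntactic assumption on the program.

\begin{theorem}[completeness for a program]\label{t:class}
Let $P$ be any program, possibly with function symbols, scheduled by a
stack-queue rule. If \EVR{} is SLD-complete for $P$, then it is RSLD-complete
for $P$.

More generally, let $\mathcal C$ be a class of goals containing all reduced
resolvents of the RSLD derivations of its members. If \EVR{} is SLD-complete for
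every goal in $\mathcal C$, then it is RSLD-complete for every goal in
$\mathcal C$.
\end{theorem}

\begin{proof}
A goal for which \EVR{} is SLD-complete is tame. So Lemma~\ref{l:transfer} applies
to every member of $\mathcal C$. For the first assertion, take the class of all
goals.
\end{proof}

For the second consequence, form a graph on the predicate symbols. It has an
edge from $p$ to $q$ when some \emph{stacked} clause has $p$ in its head and $q$ in
its body. A stacked clause is \emph{critical} if its head predicate lies on a
cycle of this graph or is reachable from one.

\begin{theorem}[completeness for a single goal]\label{t:goal}
Let $P$ be scheduled by a stack-queue rule, and suppose that its critical clauses
are function free. For every goal $G$, if \EVR{} is SLD-complete for $G$, then it
is RSLD-complete for $G$. In particular, this holds for every program in which
each non-unit clause queues at least one atom.
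\end{theorem}

\begin{proof}
Consider an infinite SLD derivation that uses only stacked clauses. If an atom
is resolved with a non-critical clause, no predicate symbol repeats along the
chain of ancestors leading to it from the initial goal. These chains have
bounded length, so there are only finitely many such atoms. All but finitely
many steps therefore use function free clauses. By Property~\ref{p:flat} every
goal is tame, and Lemma~\ref{l:transfer} applies.

If each non-unit clause queues an atom, the graph has no edges and no clause is
critical.
\end{proof}

Theorem~6.2 of \cite{FPS} is the special case in which all clauses are function
free. Example~\ref{x:stack} shows that one occurrence of a unary function symbol
in a critical clause can invalidate the conclusion.

\section{Positional scheduling rules}\label{s:pos}

We now drop the stack-queue assumption.

\begin{definition}[positional policy]
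A \emph{policy} of \emph{degree} $m\ge1$ is a function
$\pi(n,p)\in\{0,\dots,m\}$, defined for $1\le p\le n$ and nondecreasing in $p$.
A clause with $m$ body atoms \emph{uses} $\pi$ if, whenever there are $n$ old
atoms, exactly $\pi(n,p)$ body atoms are placed before the $p$th old atom.

For a set $\Pi$ of policies, a \emph{$\Pi$-program} is a program together with an
assignment of a policy in $\Pi$, of the appropriate degree, to each non-unit
clause.
\end{definition}

No regularity in $n$ is assumed. The stack-queue policies are exactly the
\emph{constant} ones, the constant being the number of stacked atoms. Insertion
at the centre of the goal and insertion after the first old atom, both used in
examples in \cite{FPS}, are non-constant policies.

\subsection{Tolerance implies stack-queue}

In this subsection all programs are propositional and have at most one clause
for each atom. A goal then has a unique maximal SLD derivation. It also has a
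unique maximal \emph{eager} derivation, the RSLD derivation in which each
reduction keeps only the first occurrence of every atom. A \emph{witness} for
$\Pi$ is such a $\Pi$-program together with a goal whose SLD derivation is finite
and whose eager derivation is infinite.

All our programs contain the fact $e\leftarrow$. An atom with no clause is
\emph{undefined}. A \emph{padding} of a goal is obtained by inserting copies of
$e$.

\begin{property}[padding]\label{p:pad}
Let $N$ be a goal without $e$ and without repeated atoms, and let $N'$ be a padding
of $N$. If, in some $\Pi$-program, the eager derivation of $N$ is infinite and the
SLD derivation of $N'$ is finite, then $\Pi$ has a witness.
\end{property}

\begin{proof}
From $e|N'$, the first SLD step gives $N'$. The eager derivation first reduces
$e|N'$ to $e|N$ and then reaches $N$.
\end{proof}

For a policy $\pi$ that is not identically zero, let $k=k(\pi)$ be the least $p$
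such that $\pi(n,p)>0$ for some $n$. Let $\nu=\nu(\pi)\ge k$ be the least $n$ with
$\pi(n,k)>0$. The following two facts are immediate.
\begin{enumerate}
\item[(F1)] In SLD steps that use $\pi$ or a fact, every atom in positions
$2,\dots,k$ moves forward by one position. So a derivation made of such steps is
finite once an undefined atom is in one of the first $k$ positions.
\item[(F2)] If there are $n$ old atoms and $\pi(n,k)>0$, the first body atom is
placed in position $k$.
\end{enumerate}
Call an atom $w$ \emph{$\pi$-looping} if its clause uses $\pi$ and has a body
beginning with $w$.

\begin{lemma}[threshold]\label{l:thr}
Suppose that $\Pi$ has no witness, and let $\pi\in\Pi$ be nonzero. Then:
\begin{enumerate}
\item[a)] $\pi(n,k)>0$ for all $n\ge\nu$;
\item[b)] a goal of at least $\nu+1$ atoms, all distinct, whose first $k$ atoms are
$\pi$-looping has an infinite eager derivation.
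\end{enumerate}
\end{lemma}

\begin{proof}
Let $m$ be the degree of $\pi$, and suppose that $\pi(n,k)=0$ for some $n>\nu$.
Take clauses $w_i\leftarrow w_i^m$ using $\pi$, undefined atoms $b_i$, and
\[
N=w_1|\cdots|w_k|b_1|\cdots|b_{\nu+1-k}.
\]
By (F2), a step followed by eager reduction rotates the first $k$ atoms and
leaves the rest unchanged. So the eager derivation is infinite. From the padding
$N|e^{n-\nu}$, one SLD step puts $b_1$ in position $k$, and the derivation is
finite by (F1). Property~\ref{p:pad} gives a witness. This contradiction proves
a).

For b), each step rotates the first $k$ atoms, by a) and (F2). The set of atoms
in the goal does not shrink. The hypothesis therefore holds again after
reduction.
\end{proof}

\begin{lemma}[first body atom]\label{l:first}
Suppose that $\Pi$ has no witness, and let $\pi\in\Pi$ be nonzero and of degree
$m\ge2$. Then $\pi$ always puts the first body atom at the front of the goal.
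\end{lemma}

\begin{proof}
By Lemma~\ref{l:thr}a), it suffices to show that $\nu=k=1$. All non-unit clauses
in this proof use $\pi$.

Suppose first that $\nu>k$. Take the clauses $w_i\leftarrow w_i^m$ and
$a\leftarrow d_1|\cdots|d_m$, and put
\[
N=a|w_1|\cdots|w_k|b_1|\cdots|b_{\nu-1-k},
\]
where the $d_i$ and $b_i$ are distinct undefined atoms. Since $\pi(\nu-1,k)=0$,
the resolvent of $N$ begins with $w_1|\cdots|w_k$. It has $\nu-1+m\ge\nu+1$
distinct atoms, so the eager derivation is infinite by Lemma~\ref{l:thr}b). From
$N|e$, the first SLD step puts $d_1$ in position $k$. By (F1) and
Property~\ref{p:pad} there is a witness. Hence $\nu=k$.

Now suppose that $k\ge2$. With $n$ old atoms, the first body atom is placed after
exactly $\min(n,k-1)$ of them. Take a new program, with $b$ undefined and with
the clauses
\[
w_i\leftarrow w_i|b^{m-1}\qquad(1\le i\le k).
\]
We use the following observation.
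\begin{enumerate}
\item[(F3)] Suppose that a goal contains $b$, and that its first $b$ is preceded
only by copies of $e$ and by fewer than $k$ occurrences of atoms $w_i$. Then its
SLD derivation is finite.
\end{enumerate}
Indeed, the hypothesis is preserved by each step, and no step creates an $e$. In
an infinite derivation, $e$ would eventually cease to be selected. From then on,
by (F1), neither $e$ nor $b$ could be in the first $k$ positions. So $k$
occurrences of atoms $w_i$ would precede the first $b$, a contradiction.

\case{First case} ($\pi(n,n)\ge2$ for some $n$). Necessarily $n\ge k$. Let
$N=w_1|\cdots|w_k$. Its eager derivation reaches $w_2|\cdots|w_k|w_1|b$, and is
infinite by Lemma~\ref{l:thr}b). The padding
\[
w_1|e^{n-k+1}|w_2|\cdots|w_k
\]
has $n$ old atoms, the last of which is $w_k$. Its first SLD step places a copy of
$b$ before $w_k$, so (F3) applies.

\case{Second case} ($\pi(n,n)\le1$ for all $n$). All body atoms except the first
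are then placed at the end. Add the clauses
\[
a\leftarrow w_1|e^{m-1},\qquad g\leftarrow e^{m-1}|w_k.
\]
Put $V=w_2|\cdots|w_{k-1}$, which is empty if $k=2$, and $V'=V|w_1$. The eager
derivation of $N=a|g|V$ passes through the reduced resolvents
\[
g|V'|e,\qquad V'|e|w_k,\qquad e|V'|w_k|b,\qquad V'|w_k|b,
\]
with $k-1$ steps between the second and the third. It is infinite by
Lemma~\ref{l:thr}b). The SLD derivation of the padding $a|e^{k-1}|g|V$ passes
through
\begin{gather*}
e^{k-1}|w_1|g|V|e^{m-1},\qquad w_1|g|V|e^{m-1},\\
g|V'|e^{m-1}|b^{m-1},\qquad V'|e^{m}|b^{m-1}|e^{m-2}|w_k.
\end{gather*}
It is finite by (F3), since $\#V'=k-1$.

\smallskip
In both cases Property~\ref{p:pad} gives a witness. Hence $k=1$.
\end{proof}

\begin{theorem}[tolerance implies stack-queue]\label{t:converse}
Let $\Pi$ contain a non-constant policy $\pi$ and a policy $\rho$ of degree at least
two, where $\rho=\pi$ is allowed. Then $\Pi$ has a witness.
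\end{theorem}

\begin{proof}
Suppose not. Let $m$ and $r$ be the degrees of $\pi$ and $\rho$. We first construct
a $\Pi$-program with two atoms $g^+$ and $g^-$ such that, for every goal consisting
of one $g^+$, one $g^-$ and any number of copies of $e$:
\begin{enumerate}
\item[i)] if $g^+$ precedes $g^-$, the eager derivation is infinite;
\item[ii)] if $g^-$ precedes $g^+$, the SLD derivation is finite.
\end{enumerate}

\case{First case} ($\rho$ is nonzero). Leave $g^-$ undefined, and let
$g^+\leftarrow(g^+)^r$ use $\rho$. By Lemma~\ref{l:first}, once $g^+$ is at the
front it stays there. Both assertions follow.

\case{Second case} ($\rho$ is zero, so it queues all body atoms). Choose $d\ge1$
with $r^d\ge\nu(\pi)$. Take two complete $r$-ary trees of depth $d$, with roots
$g^+$ and $g^-$, whose nodes are distinct atoms other than $e$. Each inner node has
a clause using $\rho$ whose body lists its children. Each leaf $w$ below $g^+$ has
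the clause $w\leftarrow w^m$, using $\pi$. The leaves below $g^-$ are undefined.

Both derivations expand the trees depth by depth, and the copies of $e$ disappear
during the first pass. They reach the list of all $2r^d$ leaves, in which the
leaves of the earlier root come first. If that root is $g^-$, the derivation
fails. If it is $g^+$, Lemma~\ref{l:thr}b) applies, because $r^d\ge k(\pi)$ and
$2r^d\ge\nu(\pi)+1$.

\smallskip
Since $\pi$ is not constant, $\pi(n,p)\ne\pi(1,1)$ for some $n$ and $p$. Let $i\ge1$
be the larger of these two values. With $a$ a new atom and
$\{x,y\}=\{g^+,g^-\}$, add the clause $a\leftarrow e^{i-1}|y|e^{m-i}$, using $\pi$,
and consider
\[
N=a|x,\qquad N'=a|e^{p-1}|x|e^{n-p}.
\]
The atom $y$ precedes $x$ in exactly one of the two resolvents. Choose $x$ and $y$
so that $g^+$ precedes $g^-$ in the resolvent of $N$. Then $g^-$ precedes $g^+$ in
the resolvent of $N'$. By i), ii) and Property~\ref{p:pad}, there is a witness,
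a contradiction.
\end{proof}

\subsection{Characterisation of the tolerant sets of policies}

We say that a scheduled program \emph{preserves termination} if every goal with
no infinite SLD derivation has no infinite RSLD derivation. It \emph{preserves
completeness goal by goal} if \EVR{} is RSLD-complete for each goal for which it
is SLD-complete.

\begin{theorem}[characterisation]\label{t:char}
Let $\Pi$ be a set of positional policies containing one of degree at least two.
The following are equivalent.
\begin{enumerate}
\item[a)] Every policy in $\Pi$ is stack-queue.
\item[b)] Every propositional $\Pi$-program preserves termination.
\item[c)] Every $\Pi$-program preserves termination, and every function free
$\Pi$-program preserves completeness goal by goal.
\item[d)] Every $\Pi$-program preserves termination, and \EVR{} is RSLD-complete
for every $\Pi$-program for which it is SLD-complete.
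\end{enumerate}
Moreover, all $\Pi$-programs preserve both termination and completeness goal by
goal if and only if every policy in $\Pi$ is stack-queue and queues at least one
atom.
\end{theorem}

\begin{proof}
Under a), termination is preserved by Lemma~\ref{l:shadow}. The rest of c) and d)
follows from Theorems~\ref{t:goal} and \ref{t:class}, respectively. Each of c)
and d) implies b), and b) implies a) by Theorem~\ref{t:converse}.

In the last assertion, sufficiency follows from Lemma~\ref{l:shadow} and
Theorem~\ref{t:goal}. Conversely, preservation of termination gives a). If a
policy of degree $m$ queued nothing, the program of Example~\ref{x:stack} would
be a $\Pi$-program that does not preserve completeness goal by goal.
\end{proof}

In particular, consider a scheduling rule whose interleavings depend only on the
lengths of the goal and of the clause body. It has one policy of each degree,
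and the programs it schedules are exactly the $\Pi$-programs for this set of
policies. Such a rule therefore preserves termination for all programs if and
only if it is stack-queue. By \cite[Theorems~5.1 and 5.2]{FPS}, this is also
equivalent to its being specialisation independent.

\section{Conclusions}

Under stack-queue rules, function symbols are no obstacle to preserving the
completeness of \EVR{} for a program. For a single goal they can cause a loss
only when they occur in critical clauses, and queueing one atom of each non-unit
clause removes all critical clauses. For sets of positional policies containing
one of degree at least two, the stack-queue form is also necessary for
tolerance. The necessity already appears in propositional programs with at most
one clause per atom.

The converse has two limits. It concerns policies that can be assigned to
arbitrary clauses of the right body length, so it does not classify rules that
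reserve an unusual policy for particular clauses or that inspect the atoms of
the goal. It also relies on termination: we have not determined which policies
preserve loop check completeness alone.

\appendix
\section{Appendix}

\begin{proof}[Proof of Property~\ref{p:finite}]
Form a directed graph whose vertices are the renaming classes of the resultants
in question, and whose edges are the derivation steps between them. Under a
stack-queue rule, the class of a resultant and a program clause determine
whether a step is possible and, if it is, the class of the next resultant. So
the graph is finitely branching, and every path from the class of $[G,G]$ is
realised by an SLD derivation of width at most $l$.

Every vertex is reachable from that class. If there were infinitely many
vertices, a breadth-first spanning tree would have an infinite branch, by
K\"onig's lemma. This branch would give an infinite derivation of width at most
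$l$ with no two variant resultants, contrary to the hypothesis.
\end{proof}

\begin{proof}[Proof of Property~\ref{p:flat}]
Let $\kappa(E)$ be the number of distinct compound subterms of an expression $E$,
that is, subterms other than variables and constants. Let $s$ be a term occurring
in $E$, and let $x$ be a variable not occurring in $s$. Every compound subterm of
$E\{x/s\}$ has the form $u\{x/s\}$ for a compound subterm $u$ of $E$. This includes
those inside an inserted copy of $s$, which the substitution leaves unchanged.
Hence $\kappa(E\{x/s\})\le\kappa(E)$.

The unification algorithm obtains an mgu of two atoms of $E$ by a sequence of
such replacements, and any two mgu's differ by a renaming. So
$\kappa(E\theta)\le\kappa(E)$ for every mgu $\theta$ of two atoms of $E$.

Let $E$ consist of a resultant and the renamed clause applied to it. A function
free clause contributes no compound subterm. The value of $\kappa$ on the
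resultants is therefore eventually nonincreasing, and so the depth of their
terms is bounded. The width is finite and only finitely many non-variable
symbols occur. Thus the resultants have bounded size, and two of them are
variants.
\end{proof}

\end{document}
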